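# Shrinkage Structure of Partial Least Squares with Many Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The shrinkage of single-response partial least squares (PLS) is described by scalar filter factors. This paper develops a corresponding theory for SIMPLS with any number of responses. The filter factors become matrices. They satisfy a determinant formula in the Ritz values, and they lie within distance one of the identity on a complex disc determined by the smallest Ritz value. For Gaussian errors there are two consequences, with constants that do not depend on the numbers of observations, predictors or responses. First, on every fixed design, the mean squared spectral-norm error of the best SIMPLS coefficient estimate is at most a constant times that of optimally tuned ridge regression. Second, given a bound on the noise level, a simple stopping rule attains the minimax rate over classes defined by the trace of the predictor covariance and by the rank and smoothness of the coefficients, without knowing the rank or smoothness. In contrast, an example with three responses and low smoothness shows that the NIPALS coefficient estimate can be inconsistent however the number of factors is chosen.

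*Key words:* filter factors, minimax rate, multivariate regression, NIPALS, partial least squares, reduced rank, Ritz values, SIMPLS

## 1. Introduction

When many responses are regressed on the same collinear predictors, PLS is often applied to all of them at once. Two algorithms are in common use, NIPALS (Wold, 1975) and SIMPLS (de Jong, 1993). They coincide for one response, where the method is called PLS1. Whether anything is gained by the joint treatment was examined by simulation in Frank & Friedman (1993) and Breiman & Friedman (1997).

PLS1 is now fairly well understood. Lingjærde & Christophersen (2000) expressed its filter factors through Ritz values and used this to explain its resemblance to principal components regression (PCR) and ridge regression (RR); see also Butler & Denham (2000), Krämer (2007) and Foschi (2025). An inequality of Nemirovskii (1986) for the filter polynomial underlies the convergence rates of Blanchard & Krämer (2016), Babii *et al.* (2024) and Hucker & Reiß (2024). Hucker *et al.* (2025) compare the prediction risks of PLS1 and RR, with a constant depending on the spectrum. These arguments rest on scalar orthogonal polynomials, which are not available with several responses. For that case, the published results that we know assume a fixed number of relevant components (Chun & Keleş, 2010; Cook *et al.*, 2013).

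This paper finds the shrinkage structure of SIMPLS and uses it to determine the worst-case gain from treating responses jointly. Sections 3 and 4 describe the filter factors. Section 5 compares SIMPLS with PCR and RR, and contains the main result (theorems 6 and 7), which is as follows.

Suppose there are $n$ observations and $k$ responses, and that the predictor covariance $A$ and the covariance of the Gaussian errors have spectral norm at most one. Let the coefficient matrix have rank at most $d$ and the form $A^\nu C$, where $C$ has spectral norm at most one. Over all such problems with $(\operatorname{tr}A+k)/n\le\varrho\le1$, the minimax total squared error has order
$$d\,\varrho^{\nu/(\nu+1)}\ \text{ for estimation},\qquad d\,\varrho^{(\nu+1/2)/(\nu+1)}\ \text{ for prediction}.$$
SIMPLS, stopped when its covariance criterion reaches the noise level, attains both rates for every $d$ and every $\nu\ge0$. The constants depend only on $\nu$. When $k\varrho\le d$, applying RR or PLS1 to each response separately loses a power of $k/d$.

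## 2. Preliminaries

The model is
$$Y=XB+E,$$
where $X$ is a fixed $n\times p$ matrix of any rank and $B$ is $p\times k$. Put
$$A=X^{T}X/n,\qquad S=X^{T}Y/n,\qquad N=X^{T}E/n,$$
so that $S=AB+N$. No assumption on $E$ is made before section 5.2. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product.

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$, and put $s_i=S^Tv_i$. Let $P_u$ be the projector onto the span of those $v_i$ with $\lambda_i\le u$. The least squares, PCR and RR estimators are
$$\hat B_{\rm LS}=A^\dagger S,\qquad \hat B_{\rm PCR}(t)=(I-P_t)\hat B_{\rm LS},\qquad \hat B_{\rm RR}(t)=(A+tI)^{-1}S .$$
Errors are measured through $A^a(\hat B-B)$, where $0\le a\le\frac12$ throughout and $A^0=I$. Thus $a=0$ gives estimation error and $a=\frac12$ gives prediction error.

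SIMPLS is defined recursively. Let $S_j$ be the projection of the columns of $S$ onto the orthogonal complement of $Aw_1,\dots,Aw_{j-1}$, and put $c_j=\|S_j\|$. If $c_j=0$ the algorithm ends. Otherwise choose unit vectors with
$$S_jq_j=c_jw_j,\qquad S_j^Tw_j=c_jq_j .$$
The covariances satisfy $c_1\ge c_2\ge\cdots$. The weights $w_j$ lie in the range of $A$ and are $A$-orthogonal, and $w_j^TS=c_jq_j^T$. With $\alpha_j=1/(w_j^TAw_j)$, regression on the first $m$ scores $Xw_j$ gives
$$\hat B_m=\sum_{j\le m}\alpha_jw_jw_j^TS=\sum_{j\le m}\alpha_jc_jw_jq_j^T,\qquad \hat B_0=0 .$$
For $\gamma>0$, let $m(\gamma)$ be the number of factors with $c_j>\gamma$.

We need two identities. Put $G_j=S_j^TS_j$. The projections are nested, so $S_i^TS_j=G_j$ for $i\le j$. Hence
$$w_i^TS_j=q_i^TG_j/c_i,\qquad w_i^Tw_j=(c_j/c_i)\,q_i^Tq_j\qquad(i\le j). \tag{1}$$
Any $x$ in the span of $Aw_1,\dots,Aw_{j-1}$ equals $\sum_{i<j}\alpha_iAw_iw_i^Tx$. Applying this to the columns of $S-S_j$ gives
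$$S-S_j=\sum_{i<j}\alpha_iAw_i\,(c_iq_i^T-q_i^TG_j/c_i). \tag{2}$$

For fixed $m\ge1$, let $U$ have columns $\sqrt{\alpha_j}\,w_j$, let $Z$ have rows $\sqrt{\alpha_j}\,q_j^T$, and let $D=\operatorname{diag}(c_1,\dots,c_m)$. Then $U^TAU=I$ and $\hat B_m=UU^TS=UDZ$. By (1),
$$M:=U^TU=(ZZ^T)\circ H,\qquad H_{ij}=\frac{\min(c_i^2,c_j^2)}{c_ic_j}. \tag{3}$$
The Ritz values $\theta_1^{(m)}\ge\dots\ge\theta_m^{(m)}$ are the eigenvalues of $A$ compressed to the span of $w_1,\dots,w_m$. They are the reciprocals of the eigenvalues of $M$.

## 3. Filter factors

Let $L$ be the strictly lower triangular $m\times m$ matrix with
$$L_{ji}=(1-c_j^2/c_i^2)\,(ZZ^T)_{ji},\qquad i<j,$$
and define
$$\Omega(z)=z\,Z^T(I+zL)^{-1}Z .$$
As $L$ is nilpotent, $\Omega$ is a $k\times k$ matrix polynomial.

**Theorem 1**
*For every $i$ we have $\hat B_m^Tv_i=\Omega(\lambda_i)\,\hat B_{\rm LS}^Tv_i$. Moreover,*
$$\det\{I-\Omega(z)\}=\prod_{j=1}^m\Big(1-\frac z{\theta_j^{(m)}}\Big).$$

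*Proof.* Multiply (2) on the right by $\sqrt{\alpha_j}\,q_j$ and on the left by a transposed eigenvector, and use $G_jq_j=c_j^2q_j$. For $j=1,\dots,m$ the resulting equations say that
$$DU^Tv_i=(I+\lambda_iL)^{-1}Zs_i . \tag{4}$$
The first claim follows, since $\hat B_m^Tv_i=Z^TDU^Tv_i$ and $s_i=\lambda_i\hat B_{\rm LS}^Tv_i$.

Comparing entries with the help of (3) gives $ZZ^T-L=DMD^{-1}$. Thus
$$I+zL-zZZ^T=D(I-zM)D^{-1}. \tag{5}$$
Since $\det(I+zL)=1$,
$$\det\{I-\Omega(z)\}=\det\{I-z(I+zL)^{-1}ZZ^T\}=\det(I-zM).\qquad\square$$

We call the matrices $\Omega(\lambda_i)$ filter factors. For $k=1$, theorem 1 is the formula of Lingjærde & Christophersen (2000, theorem 1). The expansion that they describe also persists. If $\lambda_i$ is not a Ritz value and exceeds an odd number of them, the determinant is negative, so $\Omega(\lambda_i)$ has a real eigenvalue above one.

A determinant does not bound the size of a non-symmetric matrix. In principle $\Omega$ could transfer noise from one response to another with a large gain. The next section excludes this at the lower end of the spectrum.

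## 4. Ritz values and their properties

Write $\theta=\theta_m^{(m)}=1/\|M\|$ for the smallest Ritz value. A matrix with entries $\min(x_i,x_j)$, $x_i\ge0$, is positive semidefinite. Taking $x_i=c_i^2-c_m^2$ shows that $H\succeq c_m^2D^{-1}\mathbf 1\mathbf 1^TD^{-1}\succeq0$. By Schur's product theorem,
$$M\succeq c_m^2D^{-1}ZZ^TD^{-1},\qquad(\theta^{-1}I-M)\circ H\succeq0 .$$
As $H$ has unit diagonal, we obtain
$$\|D^{-1}Z\|^2\le\frac1{\theta c_m^2},\qquad M\circ H\preceq\theta^{-1}I. \tag{6}$$

**Theorem 2**
*Let $z$ be complex.*

*(a) If $|z-\theta|\le\theta$, then $\|I-\Omega(z)\|\le1$.*

*(b) If $|z-3h/2|\le h$ for some $0<h\le\theta/4$, then $\|\Omega(z)/z\|\le3\|Z\|^2$.*

*Proof.* Comparing entries gives $L+L^T=ZZ^T-M\circ H$. Take $s\in\mathbb C^k$ and put $\xi=(I+zL)^{-1}Zs$. From $Zs=\xi+zL\xi$,
$$2\operatorname{Re}\{z(Zs)^*\xi\}=2\operatorname{Re}z\,|\xi|^2+|z|^2|Z^T\xi|^2-|z|^2\xi^*(M\circ H)\xi. \tag{7}$$
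Since $\{I-\Omega(z)\}s=s-zZ^T\xi$, (7) and (6) give
$$|\{I-\Omega(z)\}s|^2=|s|^2-2\operatorname{Re}z\,|\xi|^2+|z|^2\xi^*(M\circ H)\xi\le|s|^2-\Big(2\operatorname{Re}z-\frac{|z|^2}\theta\Big)|\xi|^2 .$$
The last bracket is non-negative on the disc, which proves (a).

By (7) and (6) we also have
$$|Zs|\ge\Big(\frac{\operatorname{Re}z}{|z|}-\frac{|z|}{2\theta}\Big)|\xi| .$$
Under the condition in (b), the bracket is at least $\sqrt5/3-5/16>1/3$. Hence $|Z^T\xi|\le3\|Z\|^2|s|$. $\square$

Part (a) replaces the scalar fact that filter factors lie in $[0,1]$ below the smallest Ritz value. The case $m=k=1$ shows that the disc cannot be enlarged. The computation is of the kind used for characteristic functions of non-selfadjoint operators (Brodskii, 1971).

To use complex bounds without introducing factors of $k$, define
$$[K]_u=\Big(\sum_{l\ge0}\|(P_{2^{-l}u}-P_{2^{-l-1}u})K\|^2\Big)^{1/2},\qquad [K]=\sup_{u>0}\,[K]_u .$$
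If the columns of $K$ lie in the range of $A$, then $\|P_uK\|\le[K]_u$ and $\|K\|\le[K]$.

**Lemma 1**
*Let $\psi$ be a polynomial with values in $\mathbb C^k$. Suppose $|\psi|\le b$ on all discs $|z-3h/2|\le h$ with $0<h\le u/2$. Then*
$$\sum_{\lambda_i\le u}|\psi(\lambda_i)^Ts_i|^2\le4b^2[S]_u^2 .$$

*Proof.* Fix $h=2^{-l-1}u$ and expand $\psi(z)=\sum_{j\ge0}\psi_j\{(z-3h/2)/h\}^j$. Cauchy's estimate gives $|\psi_j|\le b$. For $\lambda_i\in(h,2h]$ we have $|\lambda_i-3h/2|/h\le\frac12$. The vector with entries $\psi(\lambda_i)^Ts_i$, for these $i$, therefore has length at most
$$\sum_j2^{-j}|(P_{2h}-P_h)S\psi_j|\le2b\,\|(P_{2h}-P_h)S\| .$$
Square and sum over $l$, noting that $s_i=0$ when $\lambda_i=0$. $\square$

The next theorem is a counterpart of Nemirovskii's inequality, with a constant independent of $k$. It says that the current covariance is controlled by the part of $S$ below, or just above, the smallest Ritz value.

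**Theorem 3**
*For every $m\ge1$ reached by the algorithm, $c_m\le\sqrt{12}\,[S]_{3\theta/2}$.*

*Proof.* Let $x$ be a unit vector with $Mx=x/\theta$, and put $f=Ux$. Then $|f|^2=1/\theta$ and $f^TAf=1$. The eigenvalues above $3\theta/2$ contribute at most $2/(3\theta)$ to $|f|^2$, so
$$\sum_{\lambda_i\le3\theta/2}(v_i^Tf)^2\ge\frac1{3\theta}. \tag{8}$$
By (4), $v_i^Tf=\psi(\lambda_i)^Ts_i$, where $\psi(z)^T=x^TD^{-1}(I+zL)^{-1}Z$. By (5),
$$Z\{I-\Omega(z)\}=D(I-zM)D^{-1}(I+zL)^{-1}Z,$$
and consequently
$$(1-z/\theta)\,\psi(z)^T=x^TD^{-1}Z\{I-\Omega(z)\}.$$
On the circle $|z-\theta|=\theta$ the factor $1-z/\theta$ has modulus one. Theorem 2(a) and (6) give $|\psi|^2\le1/(\theta c_m^2)$ there, and the maximum principle extends this to the whole disc.

That disc contains all the discs of lemma 1 for $u=3\theta/2$. The sum in (8) is thus at most $4[S]_{3\theta/2}^2/(\theta c_m^2)$. $\square$

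## 5. Shrinkage properties of multi-response PLS

### 5.1. Comparison with PCR

The following result concerns the data only. It needs no gap in the spectrum, and it does not require any Ritz value to be close to an eigenvalue.

**Theorem 4**
*Suppose that, for some $\gamma,t>0$ and $r\ge1$,*
$$[S]_u\le\tfrac14\gamma\,\max(1,u/t)^r\qquad\text{for all }u>0. \tag{9}$$
*Then, with $m=m(\gamma)$,*
$$\|A^a\{\hat B_m-\hat B_{\rm PCR}(t)\}\|\le25\,r\gamma\,t^{a-1}.$$
*If $m\ge1$, we also have $\theta_m^{(m)}\ge2t/3$ and $\|Z\|^2\le12r/t$.*

*Proof.* If $c_j>2^l\gamma$ with $l\ge0$, theorem 3 and (9) imply
$$\theta_j^{(j)}\ge\tfrac23\,2^{l/r}t .$$
In particular $\theta\ge2t/3$.

Group the indices $i\le m$ according to the interval $(2^l\gamma,2^{l+1}\gamma]$ containing $c_i$. If $j$ is the last index of group $l$, then (6) for $j$ factors gives
$$\sum_{i\in\text{group }l}\alpha_iq_iq_i^T\preceq4c_j^2\sum_{i\le j}\frac{\alpha_iq_iq_i^T}{c_i^2}\preceq\frac4{\theta_j^{(j)}}I\preceq\frac{6\cdot2^{-l/r}}tI .$$
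As $\sum_l2^{-l/r}\le2r$, we get $\|Z\|^2\le12r/t$.

Put $\tau=t/3\le\theta/2$ and write
$$\hat B_m-\hat B_{\rm PCR}(t)=P_\tau\hat B_m-(I-P_\tau)(\hat B_{\rm LS}-\hat B_m)+(P_t-P_\tau)\hat B_{\rm LS}.$$
For the first term, apply lemma 1 with $u=\tau$ to $\psi(z)^T=y^T\Omega(z)/z$, where $y$ is any unit vector. By theorems 1 and 2(b),
$$\|A^aP_\tau\hat B_m\|\le6t^a\|Z\|^2[S]_\tau\le18\,r\gamma\,t^{a-1}.$$
For the second term, (2) with $j=m+1$ gives
$$\hat B_{\rm LS}-\hat B_m=A^\dagger S_{m+1}-UD^{-1}ZG_{m+1}.$$
Here $\|S_{m+1}\|\le\gamma$ and $\|A^{1/2}U\|=1$. By (6), $\|D^{-1}ZG_{m+1}\|\le c_{m+1}^2/(c_m\sqrt\theta)\le\gamma/\sqrt\tau$. After multiplication by $A^a$, the second term therefore has norm at most $2\gamma\tau^{a-1}\le6\gamma t^{a-1}$.

The third term contributes at most $\tau^{a-1}[S]_t\le\frac34\gamma t^{a-1}$. Adding the three bounds proves the theorem. If $m=0$, the same argument applies with the terms containing $U$ or $Z$ omitted. $\square$

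### 5.2. Comparison with RR

From now on, the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors. For $x>0$ put
$$\Delta_0=6\Big(\frac{\|\Sigma\|\operatorname{tr}A+\lambda_1\operatorname{tr}\Sigma+x\lambda_1\|\Sigma\|}n\Big)^{1/2}.$$

**Lemma 2**
*(a) With probability at least $1-e^{-x}$, $[N]\le\Delta_0$.*

*(b) For $t>0$ and $K=(A+tI)^{-1}N$, we have $\mathbb E[K]^2\le148\,\mathbb E\|K\|^2$.*

*Proof.* Let $G$ have independent standard normal entries, and let $F$ be a fixed matrix. The Chevet–Gordon inequality (Halko *et al.*, 2011, proposition 10.1) states that
$$\mathbb E\|FG\Sigma^{1/2}\|\le\|F\|_F\|\Sigma\|^{1/2}+\|F\|(\operatorname{tr}\Sigma)^{1/2}.$$
A function of $G$ with Lipschitz constant $\ell$ has variance at most $\ell^2$, and exceeds its mean by $\ell\sqrt{2x}$ with probability at most $e^{-x}$ (Boucheron *et al.*, 2013). It follows that
$$\max(\|F\|_F^2\|\Sigma\|,\ \|F\|^2\operatorname{tr}\Sigma)\le\mathbb E\|FG\Sigma^{1/2}\|^2\le2\|F\|_F^2\|\Sigma\|+3\|F\|^2\operatorname{tr}\Sigma. \tag{10}$$
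The lower bound is obtained by testing with the leading singular vectors of $\Sigma$ and $F$.

In the eigenbasis of $A$, both $N$ and $K$ have the law of $n^{-1/2}\operatorname{diag}(g_i^{1/2})G\Sigma^{1/2}$. Here $g_i=\lambda_i$ for $N$, and $g_i=\lambda_i/(\lambda_i+t)^2$ for $K$. For either matrix $W$, put
$$Q(W)=\sum_{l\in\mathbb Z}\|(P_{2^{l+1}}-P_{2^l})W\|^2 .$$
An interval $(h,2h]$ meets at most two intervals of any other dyadic partition, so $[W]^2\le2Q(W)$. By (10),
$$n\,\mathbb EQ(W)\le2\|\Sigma\|\sum_ig_i+3\operatorname{tr}\Sigma\sum_l\max\{g_i:2^l<\lambda_i\le2^{l+1}\},$$
where an empty maximum is zero.

For $N$, the last sum is at most $3\lambda_1$, by a geometric series. Also $Q(N)^{1/2}$ has Lipschitz constant at most $(\lambda_1\|\Sigma\|/n)^{1/2}$. This gives (a).

For $K$ we have $g_i\le\min(\lambda_i/t^2,1/\lambda_i)\le4g_i$. Geometric series on the two sides of $t$ bound the last sum by $24\max_ig_i$. The lower bound in (10) then gives $\mathbb EQ(K)\le74\,\mathbb E\|K\|^2$. $\square$

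**Theorem 5**
*There is an absolute constant $C_0$ such that, for all $X$, $B$ and $\Sigma$,*
$$\mathbb E\min_m\|\hat B_m-B\|^2\le C_0\inf_{t>0}\mathbb E\|\hat B_{\rm RR}(t)-B\|^2,$$
$$\mathbb E\min_m\|A^{1/2}(\hat B_m-B)\|^2\le C_0\inf_{t>0}\Big\{\|tA^{1/2}(A+tI)^{-1}B\|^2+\frac{\|\Sigma\|\operatorname{tr}\{A(A+tI)^{-1}\}+\operatorname{tr}\Sigma}n\Big\}.$$

*Proof.* Fix $t$, let $K$ be as in lemma 2, and put
$$\beta=\|tA^a(A+tI)^{-1}B\|,\qquad\eta=\|(A+tI)^{a-1}N\| .$$
Bounding each dyadic block gives
$$[AB]_u\le\sqrt2\,u^{1-a}(u+t)\beta/t,\qquad[N]_u\le(u+t)[K].$$
Hence (9) holds with $r=2$ for any $\gamma>12(t^{1-a}\beta+t[K])$. Also $\|A^a\{\hat B_{\rm PCR}(t)-B\}\|\le2\beta+2\eta$. Theorem 4 yields
$$\min_m\|A^a(\hat B_m-B)\|\le602\,\beta+600\,t^a[K]+2\eta .$$
Since $t^a\|K\|\le\eta$, lemma 2(b) bounds the mean square of the right side by an absolute constant times $\beta^2+\mathbb E\eta^2$.

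For $a=\frac12$, the claim follows from (10). For $a=0$, note that $\hat B_{\rm RR}(t)-B=K-t(A+tI)^{-1}B$, and that $K$ is symmetrically distributed. By convexity, both $\beta^2$ and $\mathbb E\eta^2$ are at most the risk of $\hat B_{\rm RR}(t)$. $\square$

### 5.3. What is gained by treating the responses jointly?

In theorem 5, the number of factors is chosen with knowledge of $B$. We now choose it from the data. Fix a positive $\Delta\ge\Delta_0$, which requires only upper bounds on $\|\Sigma\|$ and $\operatorname{tr}\Sigma$, and put
$$\hat B=\hat B_{m(9\Delta)}.$$
This is a form of the discrepancy principle. Thresholding at the spectral norm of the noise is also familiar from reduced rank regression (Bunea *et al.*, 2011).

**Theorem 6**
*Let $\nu\ge0$ and $\kappa>0$, and put $t=(\Delta/\kappa)^{1/(\nu+1)}$ and $\mu=(\nu+a)/(\nu+1)$. Suppose $B$ has rank at most $d$ and*
$$\|P_uB\|\le\kappa u^\nu\qquad\text{for all }u\ge t. \tag{11}$$
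*Condition (11) holds, in particular, if $B=A^\nu C$ with $\|C\|\le\kappa$. Then, with probability at least $1-e^{-x}$,*
$$\|A^a(\hat B-B)\|\le228(\nu+1)\,\kappa^{1-\mu}\Delta^\mu,\qquad\|A^a(\hat B-B)\|_F\le228(\nu+1)\sqrt d\,\kappa^{1-\mu}\Delta^\mu .$$

*Proof.* Work on the event $[N]\le\Delta$. Put $r=\nu+1$ and $b=\Delta t^{a-1}=\kappa^{1-\mu}\Delta^\mu$. By (11),
$$[AB]_u\le\tfrac2{\sqrt3}\,u\|P_uB\|\le\tfrac2{\sqrt3}\,\Delta\max(1,u/t)^r,$$
so (9) holds with $\gamma=9\Delta$. Further,
$$\|A^a\{\hat B_{\rm PCR}(t)-B\}\|\le\kappa t^{\nu+a}+\Delta t^{a-1}=2b .$$
Theorem 4 gives $\|A^a(\hat B-B)\|\le227\,rb$.

Let $\Pi$ be the $k\times k$ projector onto the row space of $B$. Then
$$\|A^a(\hat B-B)\Pi\|_F^2\le d\,(227\,rb)^2 .$$
If no factor is retained, this is the whole error. Otherwise, $S(I-\Pi)=N(I-\Pi)$ shows that the remaining part is
$$(\hat B-B)(I-\Pi)=UU^TN(I-\Pi).$$
For each retained factor, $c_jq_j^T=w_j^TS$ gives
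$$|(I-\Pi)q_j|\le\Delta/c_j<1/9 .$$
Thus every $q_j$ is close to the row space of $B$, and $|\Pi q_j|^2\ge\frac12$. By theorem 4,
$$\|U\|_F^2=\sum_j\alpha_j\le2\|Z\Pi\|_F^2\le2d\|Z\|^2\le24\,dr/t .$$
By Hölder's inequality,
$$\|A^aU\|^2\le\|U\|^{2-4a}\|A^{1/2}U\|^{4a}=\theta^{2a-1}\le\tfrac32\,t^{2a-1}.$$
Hence $\|A^aUU^TN\|_F^2\le36\,drb^2$. Adding the two parts completes the proof. $\square$

The result carries over to prediction at new points whose second moment matrix $\Gamma$ is close to $A$.

**Corollary 1**
*Suppose $\Gamma\succeq0$, $\|\Gamma\|\le1$ and $\|A-\Gamma\|\le\Delta\le1$. Let $B=\Gamma^\nu C$ have rank at most $d$, with $\|C\|\le1$. Then, with probability at least $1-e^{-x}$, for $a=0$ and $a=\frac12$,*
$$\|\Gamma^a(\hat B-B)\|_F^2\le C_\nu\,d\,\Delta^{2\mu},$$
*where $C_\nu$ depends only on $\nu$.*

*Proof.* We have $\|A^\nu-\Gamma^\nu\|\le C'\Delta^{\min(\nu,1)}$ for some $C'\ge1$ depending only on $\nu$. For $\nu\le1$ see Bhatia (1997, theorem X.1.1). For $\nu>1$, expand both powers in binomial series about $2I$. Hence
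$$\|P_uB\|\le u^\nu+C'\Delta^{\nu/(\nu+1)},$$
and (11) holds with $\kappa=(2C')^{\nu+1}$. Now apply theorem 6, together with $\|\Gamma^{1/2}W\|_F^2\le\|A^{1/2}W\|_F^2+\Delta\|W\|_F^2$ for $W=\hat B-B$. $\square$

If the rows of $X$ are independent $\mathcal N(0,\Gamma)$ vectors, independent of $E$, the corollary applies conditionally on $X$. For $x\ge1$ and $\operatorname{tr}\Gamma+x\le n$, the norm $\|A-\Gamma\|$ is at most an absolute constant times $\{(\operatorname{tr}\Gamma+x)/n\}^{1/2}$, with probability at least $1-e^{-x}$ (Koltchinskii & Lounici, 2017).

To see that theorem 6 has the right order, fix $\nu\ge0$, $1\le d\le k$ and $0<\varrho\le1$. Let $\mathcal P$ be the class of all problems $(n,p,X,B,\Sigma)$ with
$$\lambda_1\le1,\quad\|\Sigma\|\le1,\quad\frac{\operatorname{tr}A+k}n\le\varrho,\quad B=A^\nu C,\quad\|C\|\le1,\quad\operatorname{rank}B\le d .$$
Call $\|A^a(\hat B-B)\|_F^2$ the loss. Take $x=3$ and $\Delta=6\{(\operatorname{tr}A+k+3)/n\}^{1/2}$, so that $\Delta\le12\sqrt\varrho$. Throughout $\mathcal P$, with probability at least $0.95$, the loss of SIMPLS is then at most an absolute constant times $(\nu+1)^2d\varrho^\mu$.

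**Theorem 7**
*(a) For every estimator, there is a problem in $\mathcal P$ on which the loss is at least $d\varrho^\mu/6$ with probability at least $0.9$.*

*(b) Suppose $k\varrho\le d$. There is a problem in $\mathcal P$ on which, with probability at least $0.9$, RR and PLS1 applied response by response have loss at least $(k/d)^\mu d\varrho^\mu/3$, for all choices of their $k$ tuning parameters.*

*Proof.* Take $\Sigma=I$, $A=\lambda I_p$ with $\varrho\le\lambda\le1$, and $n=\lceil(\lambda p+k)/\varrho\rceil\ge p$. Let $p\to\infty$. The sufficient statistic $\hat B_{\rm LS}$ equals $B$ plus independent normal errors of variance $1/(n\lambda)\sim\varrho/(\lambda^2p)$.

For (a), choose $\lambda^{2\nu+2}=\varrho$. Give the first $d$ columns of $C$ independent $\mathcal N(0,1/(4p))$ entries, and let the other columns vanish. Then $\|C\|\to\frac12$ in probability. A posteriori, the $pd$ random entries of $B$ are independent normal variables with common variance $\sigma_p^2\sim\lambda^{2\nu}/(5p)$.

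A ball of given radius has the largest Gaussian measure when centred at the mean. The loss of any estimator is therefore stochastically at least $\lambda^{2a}\sigma_p^2\chi^2_{pd}$, which tends to $d\varrho^\mu/5$. For large $p$, averaging over the prior yields a $C$ with $\|C\|\le1$ and the stated property.

For (b), choose $\lambda^{2\nu+2}=k\varrho/d$. Let $C^TC$ be a projector of rank $d$ with constant diagonal $d/k$, which exists by the Schur–Horn theorem. Each column of $B$ has squared length $\lambda^{2\nu}d/k$. The corresponding error column has the same limiting squared length and is asymptotically orthogonal to it.

Since $A=\lambda I$, both RR and PLS1 return a multiple of each least squares column. The best multiple has squared error tending to $\lambda^{2\nu}d/(2k)$. The smallest possible loss thus tends to $\frac12d(k\varrho/d)^\mu$. $\square$

### 5.4. NIPALS can be inconsistent

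NIPALS takes $w_{m+1}$ to be a leading left singular vector of $S-A\tilde B_m$. Here $\tilde B_0=0$, and
$$\tilde B_m=W(W^TAW)^{-1}W^TS,\qquad W=(w_1,\dots,w_m).$$
The orthogonal projection of $S$ used by SIMPLS is thus replaced by an oblique one. With this change, theorems 5 and 6 fail.

**Theorem 8**
*Let $0<\nu<(\sqrt{17}-3)/8\approx0.14$. There are a $\delta>0$ and a sequence of problems with*
$$k=3,\quad\Sigma=\operatorname{diag}(0,0,1),\quad\lambda_1\le1,\quad B=A^\nu C,\quad\|C\|\le1,\quad\operatorname{rank}B\le2,$$
*such that $(\operatorname{tr}A+k)/n\to0$ and*
$$\Pr\big(\min_m\|\tilde B_m-B\|_F\ge\delta\big)\to1 .$$

*Proof.* See Appendix A.

Along the same sequence, $\|\hat B-B\|_F\to0$ in probability, by theorem 6.

## 6. Final remarks

SIMPLS regularizes in two ways. It damps the directions of small predictor variance, much as PCR does (theorem 4). It also keeps its response directions close to the row space of $B$, for as long as its covariances exceed the noise level. The second effect is why the rank, rather than the number of responses, multiplies the rate. Table 1 collects the comparisons.

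Table 1. *Worst-case loss over $\mathcal P$, up to constants depending on $\nu$, with $\mu=(\nu+a)/(\nu+1)$*

| Method | Worst-case loss |
|---|---|
| Any estimator | at least $d\varrho^\mu$ |
| SIMPLS, stopped at the noise level | at most $d\varrho^\mu$ |
| Separate RR or PLS1, any tuning ($k\varrho\le d$) | at least $(k/d)^\mu d\varrho^\mu$ |
| NIPALS, any number of factors ($k=3$, $d=2$, $a=0$, $0<\nu<0.14$) | does not tend to zero with $\varrho$ |

Some limitations should be noted. The minimax statement takes the worst case over designs, and on a particular design other estimators may do better. Theorem 5 holds for each design, but it concerns the spectral norm and an ideal choice of $m$. The constants, including those in the stopping rule, have not been optimized and are too conservative for direct practical use. Theorem 8 uses a specially constructed design and a singular $\Sigma$. We do not know the exact range of $\nu$ for which NIPALS can be inconsistent.

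## Appendix A

### Proof of theorem 8

We construct a noise-free problem with two responses on which NIPALS stays away from $B$ until its final step. A third response then makes it fit noise before that step.

*Step 1: prescribing a NIPALS run.* Take unit vectors $q_1,\dots,q_p\in\mathbb R^2$, numbers $c_1>\dots>c_p>0$, and numbers $\zeta_j\ge4c_j^2$. Let $K$ be upper triangular with
$$K_{ij}=\sqrt{\zeta_j}\,q_i^Tq_j/c_i,\qquad i\le j .$$
Let $F_m$ be the $p\times2$ matrix whose $j$th row is $\sqrt{\zeta_j}\,q_j^T$ for $j>m$, and zero otherwise. Define
$$A=(KK^T)^{-1},\qquad B=KF_0,\qquad S=AB,\qquad R_m=\sum_{j>m}\zeta_jq_jq_j^T .$$

Write $K=K_0\operatorname{diag}(\sqrt{\zeta_j}/c_j)$. Then $K_0+K_0^T-I=(q_i^Tq_j)\circ H\succeq0$, with $H$ as in (3). Hence $\|K_0^{-1}\|\le2$, and so $\|A\|\le1$.

The pair $(A,S)$ consists of the cross-products for the regression of $F_0$ on the upper triangular matrix $K^{-1}$. Using the coordinate vectors $e_1,\dots,e_m$ as weights therefore leaves the residual $F_m$. The coefficient error is $KF_m$, and the residual cross-product is $T_m=K^{-T}F_m$, whose first $m$ rows vanish.

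Since $F_{j-1}q_j=c_jK^Te_j$ and $(F_{j-1}-F_j)(I-q_jq_j^T)=0$,
$$T_{j-1}=c_je_jq_j^T+T_j(I-q_jq_j^T).$$
The two terms have orthogonal row spaces and orthogonal column spaces. By backward induction from $T_p=0$, the largest singular value of $T_{j-1}$ is simple, equals $c_j$, and has left singular vector $e_j$. NIPALS thus chooses $w_j=\pm e_j$, and
$$e_i^TB=\frac{q_i^TR_{i-1}}{c_i},\qquad(A^{-1})_{ii}=\frac{q_i^TR_{i-1}q_i}{c_i^2},\qquad e_i^T(B-\tilde B_m)=\frac{q_i^TR_m}{c_i}\quad(i\le m). \tag{12}$$

*Step 2: choice of the run.* The condition on $\nu$ is equivalent to $(3+4\nu)(1+2\nu)<4+4\nu$. We may therefore fix exponents $\alpha,\beta$ with
$$\alpha>3+4\nu,\qquad\frac{\alpha(1+2\nu)}{2+2\nu}<\beta<2. \tag{13}$$
The run consists of stages $J=J_0,2J_0,4J_0,\dots,J_1$. Here $J_0$ is a large integer, chosen independently of $J_1$. Stage $J$ consists of

- $J$ short steps, with $q=y_J$ and $\zeta=4J^{-\alpha}$, followed by
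- one long step, with $q=x_J$ and $\zeta=J^{-\beta}$.

Within the stage, let $c_j^2$ decrease strictly in $(J^{-\alpha}/2,J^{-\alpha}]$. The requirements of step 1 hold when $J_0$ is large.

The directions are defined backwards, starting from any unit vector $x_{J_1}$. Let $R^{(J)}$ be the sum of $\zeta_jq_jq_j^T$ over the long step of stage $J$ and all later steps. Let $u_J$ and $y_J$ be orthonormal eigenvectors for its larger and smaller eigenvalue, and call the smaller eigenvalue $\eta_J$. For $J<J_1$ put
$$x_J=(1-\phi_J^2)^{1/2}u_{2J}+\phi_Jy_{2J},\qquad\phi_J^2=J^{1+\beta-\alpha}.$$
For large $J_0$ we have $\phi_J\le\frac18$.

The values of $\zeta$ in the short steps of stage $2J$ sum to at most $J^{1-\alpha}$. Thus
$$\eta_J\le y_{2J}^TR^{(J)}y_{2J}\le2J^{1-\alpha}+\eta_{2J}.$$
As $\eta_{J_1}=0$, it follows that $\eta_J\le3J^{1-\alpha}$. Also $\|R^{(J)}\|=O(J^{-\beta})$. All implied constants are independent of $J_0$ and $J_1$.

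*Step 3: the smoothness condition.* Since $\nu\le\frac12$, Hölder's inequality gives, for any $v$ supported on an index set $\mathcal I$,
$$|A^{-\nu}v|^2\le|v|^2\Big(\sum_{i\in\mathcal I}(A^{-1})_{ii}\Big)^{2\nu}.$$
At a short step $i$ of stage $J$, the vector $y_J$ is an eigenvector of $R_{i-1}$, with eigenvalue at most $7J^{1-\alpha}$. By (12), the $J$ corresponding rows of $B$ have total squared length $O(J^{3-\alpha})$, and the corresponding entries $(A^{-1})_{ii}$ sum to $O(J^2)$. For the long step, these two quantities are $O(J^{\alpha-2\beta})$ and $O(J^{\alpha-\beta})$. Therefore
$$\|A^{-\nu}B\|_F\le\sum_JO\big(J^{(3+4\nu-\alpha)/2}+J^{\{\alpha(1+2\nu)-\beta(2+2\nu)\}/2}\big).$$
Both exponents are negative by (13), so the sum is at most one when $J_0$ is large.

*Step 4: the error before the final step.* Suppose the last long step among the first $m$ steps belongs to stage $J<J_1$. Then, for some $h,h'\in[0,J^{1-\alpha}]$,
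$$R_m=R^{(2J)}+h\,y_{2J}y_{2J}^T=R^{(J)}-J^{-\beta}x_Jx_J^T-h'\,y_{2J}y_{2J}^T .$$
The larger eigenvalue of $R^{(2J)}$ is at least $(2J)^{-\beta}\ge J^{-\beta}/4$. The two expressions for $R_m$ give, respectively,
$$4|R_my_J|\ge J^{-\beta}|u_{2J}^Ty_J|,\qquad|R_my_J|\ge J^{-\beta}|x_J^Ty_J|-4J^{1-\alpha}.$$
The sine of the angle between $u_{2J}$ and $x_J$ is $\phi_J$, so $|u_{2J}^Ty_J|+|x_J^Ty_J|\ge\phi_J$. Adding the two inequalities,
$$5|R_my_J|\ge J^{-\beta}\phi_J(1-4\phi_J)\ge\tfrac12J^{-\beta}\phi_J .$$
Apply (12) to the $J$ short steps of stage $J$. For large $J_0$,
$$\|B-\tilde B_m\|_F^2\ge J^{1+\alpha}|R_my_J|^2\ge J^{2-\beta}/100\ge1 .$$
If no long step has been taken, the row of $B$ belonging to the first long step is estimated by zero. By (12), its length is at least $J_0^{\alpha/2-\beta}$. Fixing $J_0$, we obtain $\delta\in(0,\frac12]$, independent of $J_1$, with
$$\|B-\tilde B_m\|_F\ge2\delta\qquad\text{for all }m<p .$$

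*Step 5: adding noise.* Choose $\varepsilon\in(c_p^2,c_{p-1}^2)$. For $n>p$, take an $n\times n$ design with covariance $A\oplus\varepsilon I_{n-p}$. Extend $B$ by zero rows and a zero third column, and let $\Sigma=\operatorname{diag}(0,0,1)$.

Only the third column of $N$ is non-zero. As $n\to\infty$, its first $p$ entries tend to zero in probability, and the squared length of the remaining part tends to $\varepsilon$. All NIPALS weights lie in the invariant subspace spanned by that part and $e_1,\dots,e_p$. In this subspace the data converge in probability to
$$(A\oplus\varepsilon,\ S\oplus\sqrt\varepsilon).$$

On the limiting data, NIPALS takes the first $p-1$ steps described above, then the noise direction, and then $e_p$. Before it takes the noise direction, its error is at least $2\delta$. Afterwards, the third response alone has error $\varepsilon^{-1/2}\ge1$.

Every leading singular value in this run is simple, so all the estimates are continuous functions of the data near the limit. Hence $\Pr(\min_m\|\tilde B_m-B\|_F\ge\delta)\to1$ as $n\to\infty$. At the same time, the trace of the predictor covariance, divided by $n$, tends to $\varepsilon\le J_1^{-\alpha}$. Letting $J_1\to\infty$, with $n$ sufficiently large for each $J_1$, gives the required sequence. $\square$
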